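# Smooth Bilinear Parameterization of Singular Value Penalties: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Low rank is often enforced with a non-differentiable penalty on the singular values of a matrix $X$. Valtonen Örnhag, Olsson and Heyden showed that such a penalty is the minimum of a differentiable function over the factorizations $X=BC^T$, provided that it is separable, concave and differentiable in the singular values.

In this paper we remove all three assumptions and find the exact scope of the approach. A non-decreasing penalty $\phi(\sigma(X))$ has a bilinear parameterization with Lipschitz gradient if and only if $\phi(x_1^2,\dots,x_N^2)-L\|x\|^2$ is concave for some $L$. The best Lipschitz constant is determined up to an absolute factor, and two continuous derivatives are in general unattainable. For every smooth data term, our parameterization creates no new local minima and maps second order stationary points to stationary points of the original problem.

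## 1. Introduction

Many problems in vision and learning, such as structure from motion and matrix completion, ask for a low rank matrix that explains a set of measurements. A standard model is
$$\min_X\ \mathcal R(X)+\ell(X), \tag{1}$$
where $\mathcal R$ penalizes the singular values and $\ell$ is a smooth data term, typically $\|\mathcal AX-y\|^2$ for a linear operator $\mathcal A$. A penalty that promotes low rank has a kink where the rank drops, so smooth optimization methods do not apply directly.

Factorization can remove the kink. The nuclear norm $\|X\|_*$ is the minimum of $\frac12(\|B\|_F^2+\|C\|_F^2)$ subject to $BC^T=X$ [15]. Valtonen Örnhag, Olsson and Heyden [18, Theorem 1 and Corollary 1] extended this to penalties with less shrinking bias. If $f$ is concave and non-decreasing on $[0,\infty)$ with $f(0)=0$, then
$$\sum_i f(\sigma_i(X))=\min_{BC^T=X}\sum_i f(\|B_i\|\|C_i\|)=\min_{BC^T=X}\sum_i f\Big(\frac{\|B_i\|^2+\|C_i\|^2}{2}\Big), \tag{2}$$
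where $B_i$ and $C_i$ are the columns of the factors. The last sum is differentiable when $f$ is. Their principal example is
$$f_\mu(t)=\mu-\max(\sqrt\mu-t,0)^2. \tag{3}$$

Formula (2) is restricted to separable concave penalties. It inherits every kink of $f$, so it does not smooth the capped penalty $\min(t,\theta)$. It can also create local minima that (1) does not have. We ask which of these limitations belong to the formula and which belong to bilinear parameterization itself. Our contributions are:

- A necessary and sufficient condition for a non-decreasing singular value penalty to have a bilinear parameterization with Lipschitz gradient, with constants independent of the dimensions (Theorem 1).
- A complete answer for the penalties in (2). A differentiable parameterization exists exactly when $f(t)=o(\sqrt t)$ at the origin, and one with Lipschitz gradient exactly when $f(t)=O(t)$ (Corollary 1).
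- An exact correspondence between the local minima of the new formulation and those of (1) under the rank bound set by the factors (Theorem 2).
- As an application, a global optimality certificate that needs only one spare column (Theorem 3).

### 1.1 Related Work

Factorized forms of convex penalties were studied by Bach [1] and by Haeffele and Vidal [7], and those of Schatten quasi-norms in [16, 5]. The closest successors of [18] treat weighted nuclear norms with non-decreasing weights [8] and quadratic envelopes of weighted nuclear norm and rank penalties [17]. Each of these works gives a formula for a particular family. The penalties of [8, 17] satisfy our condition, as we show in Section 2.

Poon and Peyré [14] build factorized formulations from quadratic variational forms, which exist when the penalty is concave in the squared variables. Differentiability of the resulting conjugate term is an assumption there. Our function $\alpha$ below is a conjugate of a similar kind. To obtain smoothness we use the principle of Lasry and Lions [10] that a sup-convolution of a semiconcave function has Lipschitz gradient.

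Kolb et al. [9] develop a general theory of smooth variational forms and leave open the question of when such a form exists. Theorem 1 answers it for non-decreasing singular value penalties, two factors and Lipschitz gradients. They also transfer local minima, assuming that the optimal factorizations vary lower hemicontinuously. Theorem 2 needs no such assumption. For objectives that depend only on the product $BC^T$, the transfer of minima and stationary points is studied in [6, 11]. Optimality certificates for (3) under restricted isometry are due to Olsson et al. [13]; see also [3].

## 2. Non-Smooth Penalties and Smooth Parameterizations

In this section we characterize the penalties that factorization can make smooth. Let $B\in\mathbb R^{m\times k}$ and $C\in\mathbb R^{n\times k}$, where $k\ge1$ is arbitrary and, after transposing if necessary, $m\le n$. We write $Y=(B,C)$ and $N=\min(m,k)$. The set of $m\times n$ matrices of rank at most $k$ is $\mathcal M_k$, and $\sigma(\cdot)$ is the vector of the $N$ largest singular values. Unmarked norms are Euclidean or Frobenius norms. Products, quotients, powers and inequalities of vectors are taken entrywise.

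Throughout,
$$\mathcal R(X)=\phi(\sigma(X)),\qquad g(x)=\phi(x^2)\quad(x\in\mathbb R^N),$$
where $\phi:[0,\infty)^N\to\mathbb R$ is symmetric and non-decreasing in each variable. A *parameterization* of $\mathcal R$ is any function $\tilde{\mathcal R}$ such that
$$\mathcal R(X)=\min_{BC^T=X}\tilde{\mathcal R}(B,C)\qquad\text{for all }X\in\mathcal M_k.$$
No symmetry or special form is required of $\tilde{\mathcal R}$. A pair that attains the minimum is called *tight*. We say that $\phi$ is *$L$-admissible* if $g(x)-L\|x\|^2$ is concave on $\mathbb R^N$, and *admissible* if this holds for some $L>0$.

For an $L$-admissible $\phi$ with $L>0$, define
$$d(Y)=\tfrac12\|Y\|^2-\|BC^T\|_*,\qquad K(Y)=\max_{Y'}\big\{\tfrac12d(Y')-\|Y-Y'\|^2\big\}, \tag{4}$$
$$\alpha(b)=\max_{c\ge0}\big\{\phi(bc)-2L\|b-c\|^2\big\}\qquad(b\ge0), \tag{5}$$
$$\tilde{\mathcal R}_\phi(B,C)=\alpha(\sigma(B))+4L\,K(B,C). \tag{6}$$
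Here $2d$ is the squared Bures distance between $B^TB$ and $C^TC$ [2], and $K$ is a smooth substitute for $d$. The last sum in (2) is tight at balanced factors. In contrast, (6) is tight at slightly unbalanced ones, and the ratio between the singular values of $C$ and $B$ records the slope of $\phi$. A kink of $\phi$ is thereby spread over a continuum of tight pairs.

**Theorem 1.** *The penalty $\mathcal R$ has a parameterization with Lipschitz gradient if and only if $\phi$ is admissible. More precisely:*

*(a) If some parameterization has a $\Lambda$-Lipschitz gradient, then $\phi$ is $\Lambda$-admissible.*

*(b) If $\phi$ is $L$-admissible with $L>0$, then $\tilde{\mathcal R}_\phi$ is a parameterization with $32L$-Lipschitz gradient.*

The nuclear norm shows that the constant in (a) is sharp.

*Proof of (a).* Split off the first $N$ rows of the factors and write
$$B=\begin{bmatrix}A+E\\B_2\end{bmatrix},\qquad C=\begin{bmatrix}A-E\\C_2\end{bmatrix},\qquad A,E\in\mathbb R^{N\times k}.$$
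The leading $N\times N$ block of $BC^T$ has symmetric part $AA^T-EE^T$. We claim that
$$g(x)=\inf\big\{\tilde{\mathcal R}(B,C):\ AA^T-EE^T=\operatorname{diag}(x^2)\big\}. \tag{7}$$
The $i$th singular value of a square matrix is at least the $i$th largest eigenvalue of its symmetric part [4], and passing to a submatrix does not increase singular values. Since $\phi$ is non-decreasing, every feasible pair satisfies $\tilde{\mathcal R}(B,C)\ge\mathcal R(BC^T)\ge g(x)$. A tight factorization of $\operatorname{diag}(x^2)$, padded with zeros, is feasible and gives equality. This proves (7).

Fix $E,B_2,C_2$. The function $\tilde{\mathcal R}-\frac\Lambda2\|Y\|^2$ is concave, and $\|Y\|^2$ equals $2\|A\|^2$ plus a constant. Hence $F(A)=\tilde{\mathcal R}(B,C)-\Lambda\|A\|^2$ is concave.

Put $D_x=[\operatorname{diag}(x)\ \ E]$ and $P=D_xD_x^T$. The constraint in (7) reads $AA^T=P$, and it implies $\|A\|^2=\|x\|^2+\|E\|^2$. Since $N\le k$, its solutions are the matrices $P^{1/2}W$ with $WW^T=I_N$. The convex hull of these $W$ is the unit ball of the operator norm. The convex hull of the solution set is therefore
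$$\{A:AA^T\preceq P\}=\{D_xW:\ W\in\mathbb R^{(N+k)\times k},\ \|W\|_{\rm op}\le1\}.$$
A concave function has the same infimum over a set and over its convex hull, so (7) becomes
$$g(x)-\Lambda\|x\|^2=\inf_{E,B_2,C_2}\ \inf_{\|W\|_{\rm op}\le1}\big\{F(D_xW)+\Lambda\|E\|^2\big\}.$$
As $D_xW$ is affine in $x$, the right side is an infimum of concave functions of $x$. ∎

Multiplying $\phi$ and $L$ by the same positive number multiplies (6) by that number. In all proofs concerning (6) we may thus take $L=\frac14$, so that $\tilde{\mathcal R}_\phi=\alpha(\sigma(B))+K$. The next two lemmas, proved in Appendix A, describe these two terms.

**Lemma 1.** *Let $L=\frac14$. Then $\phi$ is Lipschitz, $\alpha$ is non-decreasing, $\alpha\ge\phi(0)$, and $B\mapsto\alpha(\sigma(B))$ has a $6$-Lipschitz gradient. If $B=U\operatorname{diag}(b)W^T$ is an SVD with $b=\sigma(B)$, there is $q\in[1,\frac54]^N$ such that $c=qb$ attains the maximum in (5) and the gradient at $B$ is $U\operatorname{diag}((q^2-1)b)W^T$.*

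**Lemma 2.** *We have $\frac12d\le K\le d$, and $K$ has a $2$-Lipschitz gradient. The maximizer $(B',C')$ in (4) is unique, and there is a matrix $M$ with $\|M\|_{\rm op}\le1$ and $\langle M,B'C'^T\rangle=\|B'C'^T\|_*$ such that*
$$\begin{aligned}4B&=3B'+MC', & 2\nabla_BK&=B'-MC',\\ 4C&=3C'+M^TB', & 2\nabla_CK&=C'-M^TB'.\end{aligned}\tag{8}$$

The curves $(Be^{\epsilon H},Ce^{-\epsilon H^T})$, $H\in\mathbb R^{k\times k}$, leave the product unchanged. The derivative of $\tilde{\mathcal R}_\phi$ at $\epsilon=0$ vanishes along all of them exactly when
$$B^T\nabla_B\tilde{\mathcal R}_\phi=(\nabla_C\tilde{\mathcal R}_\phi)^TC. \tag{9}$$
The main step is that this equation alone forces the correct value.

**Lemma 3.** *Let $L=\frac14$ and assume (9). Then $B=U\operatorname{diag}(b)W^T$ and $C=V\operatorname{diag}(c)W^T$, where $U,V,W$ have $N$ orthonormal columns and $0\le b\le c\le\frac54b$. Moreover, $K(Y)=d(Y)$ and $\tilde{\mathcal R}_\phi(Y)=\mathcal R(BC^T)$.*

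*Proof.* Take $U,b,W,q$ from Lemma 1 and put $\Gamma=W\operatorname{diag}((q^2-1)b^2)W^T$. Then $0\preceq\Gamma\preceq B^TB$. Equation (9) says that $J=-\Gamma$, where $J=B^T\nabla_BK-(\nabla_CK)^TC$. When we insert (8), the mixed terms cancel and we get
$$8J=3(B'^TB'-C'^TC')+B'^TMM^TB'-C'^TM^TMC', \tag{10}$$
$$16(B^TB-C^TC)=9(B'^TB'-C'^TC')-B'^TMM^TB'+C'^TM^TMC'. \tag{11}$$

We first show that $B'$ and $C'$ have the same kernel. If $C'z=0$, then (10) gives
$$3\|B'z\|^2+\|M^TB'z\|^2=-8z^T\Gamma z\le0,$$
so $B'z=0$. If $B'z=0$, then $Bz=\frac14MC'z$, and (10) gives
$$3\|C'z\|^2+\|MC'z\|^2=8z^T\Gamma z\le8\|Bz\|^2=\tfrac12\|MC'z\|^2,$$
so $C'z=0$.

It follows that the column and row spaces of $B'C'^T$ are the ranges of $B'$ and $C'$. The conditions on $M$ imply $Mv=u$ and $M^Tu=v$ for each pair $u,v$ of singular vectors of $B'C'^T$ with non-zero singular value. Hence $MM^TB'=B'$ and $M^TMC'=C'$. Now (10) and (11) give $J=B^TB-C^TC$, and therefore
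$$C^TC=B^TB+\Gamma=W\operatorname{diag}(q^2b^2)W^T.$$
So $C$ has the stated form with $c=qb$. The singular values of $BC^T$ are the entries of $bc$, and $d(Y)=\frac12\|b-c\|^2$.

In (4), test the pair with the same $U,V,W$ and the non-negative diagonals $\frac12(3b-c)$ and $\frac12(3c-b)$. This gives $K(Y)\ge\|b-c\|^2-\frac12\|b-c\|^2=d(Y)$, so $K(Y)=d(Y)$ by Lemma 2. Since $c$ attains the maximum in (5),
$$\tilde{\mathcal R}_\phi(Y)=\alpha(b)+\tfrac12\|b-c\|^2=\phi(bc)=\mathcal R(BC^T).\qquad∎$$

*Proof of Theorem 1(b).* By Lemmas 1 and 2 the gradient has Lipschitz constant $8=32L$. On the non-empty closed set $\{BC^T=X\}$ we have
$$\tilde{\mathcal R}_\phi(Y)\ge\phi(0)+\tfrac14\|Y\|^2-\tfrac12\|X\|_*,$$
so the minimum over this set is attained. A minimizer satisfies (9), and by Lemma 3 its value is $\mathcal R(X)$. ∎

The following test for admissibility covers the common non-convex penalties. It and the remaining results of this section are proved in Appendix A.

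**Lemma 4.** *If $\phi$ is Lipschitz and $s\mapsto\phi(\sqrt s)$ is concave, then $\phi$ is admissible. This applies to every concave Lipschitz $\phi$ and to the quadratic envelopes of [17].*

The concave case includes every $f$ in (2) that is differentiable on $[0,\infty)$. It also includes the capped and truncated nuclear norms, the weighted norms of [8], and $\|X\|_*-\|X\|_F$. Concavity is not needed: each Schatten $p$-norm with $1\le p<\infty$ is admissible, since $\|x\|_{2p}^2$ has Lipschitz gradient. Sums and minima of two admissible penalties are admissible. The spectral norm is not admissible when $N\ge2$, since $\max_ix_i^2$ has a convex kink.

For the penalties of [18] we can also decide plain differentiability. Only the behavior at the origin matters.

**Corollary 1.** *Let $\mathcal R(X)=\sum_if(\sigma_i(X))$, with $f$ concave, non-decreasing and $f(0)=0$.*

*(a) There is a parameterization with Lipschitz gradient if and only if $f(t)=O(t)$ as $t\downarrow0$.*

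*(b) There is a differentiable parameterization if and only if $f(t)=o(\sqrt t)$ as $t\downarrow0$. It can then be chosen continuously differentiable.*

In particular, no formula with two factors makes $\sum_i\sigma_i^p$ differentiable when $0<p\le\frac12$, however many columns are used.

Theorem 1 has a local version, which allows arbitrary growth at infinity. Call a parameterization *proper* if tight pairs can be chosen in a bounded set whenever $X$ ranges over a bounded set. By Lemma 3, $\tilde{\mathcal R}_\phi$ is proper.

**Corollary 2.** *The penalty $\mathcal R$ has a proper parameterization with locally Lipschitz gradient if and only if, on each ball, $g(x)-L\|x\|^2$ is concave for some $L$.*

The regularity cannot be raised to $C^2$, even for concave penalties.

**Proposition 1.** *Let $N\ge2$ and let $p>1$ be irrational. The admissible penalty $\mathcal R(X)=2\|X\|_*-\|\sigma(X)\|_p$ has no proper $C^2$ parameterization.*

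## 3. Local Minima and Optimality

Every parameterization preserves global minima, but local minima are more delicate. Take $m=n=k=1$, $f=f_1$ and $\ell(x)=(x-\frac12)^2$. Then (1) is convex with unique minimizer $0$. With the last sum in (2), however, $(B,C)=(2,\frac14)$ is a local minimizer, since the penalty is locally constant and the data term vanishes. The algorithm of [18] recomputes an SVD in each iteration to escape such points.

The regularizer (6) has no such points. Let $\phi$ be admissible, let $\ell$ be any $C^2$ function, and set
$$\mathcal N(X)=\mathcal R(X)+\ell(X),\qquad\mathcal D(B,C)=\tilde{\mathcal R}_\phi(B,C)+\ell(BC^T).$$
We call $\bar Y$ *second order stationary* if $\mathcal D(Y)\ge\mathcal D(\bar Y)-o(\|Y-\bar Y\|^2)$ as $Y\to\bar Y$. Where $\mathcal D$ is twice differentiable, this is the usual condition on the gradient and Hessian.

**Theorem 2.** *Let $\bar Y=(\bar B,\bar C)$ and $\bar X=\bar B\bar C^T$.*

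*(a) If $\nabla\mathcal D(\bar Y)=0$, then $\bar Y$ is tight.*

*(b) $\bar Y$ is a local minimizer of $\mathcal D$ if and only if it is tight and $\bar X$ is a local minimizer of $\mathcal N$ on $\mathcal M_k$. In that case the tight factorizations of $\bar X$ are exactly the pairs $(\bar BQ,\bar CQ)$ with $Q$ orthogonal.*

*(c) If $\bar Y$ is second order stationary, then $\mathcal N(X)\ge\mathcal N(\bar X)-o(\|X-\bar X\|)$ as $X\to\bar X$ in $\mathcal M_k$.*

Thus the local minimizers of the two problems are in bijection, up to rotation of the factors. The matrix $\bar X$ may have any rank and may have repeated singular values. The proof is given in Appendix A.

Theorem 2 lets us carry optimality conditions for (1) over to the factors. We illustrate this with (3).

**Theorem 3.** *Let $\mathcal R(X)=\sum_if_\mu(\sigma_i(X))$ and $\ell(X)=\|\mathcal AX-y\|^2$. Suppose that $\bar Y$ is second order stationary for $\mathcal D$ and that $r=\operatorname{rank}\bar X<k$. Then all directional derivatives of $\mathcal N$ at $\bar X$ are non-negative.*

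*Suppose in addition that $s\ge r$, $0\le\delta<1$, and $\|\mathcal A\Delta\|^2\ge(1-\delta)\|\Delta\|^2$ whenever $\operatorname{rank}\Delta\le r+s$. If $Z=\bar X-\mathcal A^*(\mathcal A\bar X-y)$ has no singular value in*
$$\Big[\sqrt{(1-\delta)\mu},\ \sqrt{\mu/(1-\delta)}\Big],$$
*then $\bar X$ minimizes both $\mathcal N(X)$ and $\mu\operatorname{rank}X+\ell(X)$ over $\mathcal M_s$.*

The corresponding result in [18, Theorem 3] requires a local minimizer in SVD form whose rank is less than half the number of columns. It also excludes the larger interval $[(1-\delta)\sqrt\mu,\sqrt\mu/(1-\delta)]$. Its authors ask whether one spare column suffices. The remark after the proof shows that it does for their regularizer as well.

## 4. Evaluating the Regularizer

The term $K$ does not depend on the penalty. By Lemma 2, its value and gradient come from the solution of (4), which is a strongly concave maximization. For a separable penalty, (5) splits into scalar problems. For example, $f(t)=\min(t,\theta)$ is $1$-admissible, and each singular value $b$ of $B$ contributes
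$$\alpha(b)=\begin{cases}\frac98b^2, & b^2\le\frac45\theta,\\ \theta-2(b-\theta/b)^2, & \frac45\theta\le b^2\le\theta,\\ \theta, & b^2\ge\theta.\end{cases}$$

For a single pair of columns, $K$ is also explicit. If $u\ge v$ are the norms of the two columns, then $K=\frac12(u-v)^2$ for $u\le3v$, and $K=\frac13u^2-v^2$ otherwise. By the first identity in (2), summing the one-column regularizer over the columns parameterizes any concave separable penalty with finite slope at the origin. This gives a closed form with Lipschitz gradient for the capped nuclear norm. Theorem 2 is claimed only for (6), not for this column-wise variant.

## 5. Conclusions

A non-decreasing singular value penalty has a bilinear parameterization with Lipschitz gradient exactly when it is concave up to a quadratic in the square roots of the singular values. Whenever such a parameterization exists, there is one that preserves the local minima for every $C^2$ data term. We have not optimized the factor $32$, and the numerical performance of (6) remains to be studied.

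## A. Proofs

We use three standard facts. The first two concern functions on an open convex set.

**(F1)** A function $F$ has a $2\gamma$-Lipschitz gradient if and only if both $\gamma\|x\|^2+F$ and $\gamma\|x\|^2-F$ are convex.

**(F2)** A continuous function is convex if, near each point, it lies above an affine function that agrees with it at that point. The analogous statement holds for concavity.

**(F3)** (Lewis [12].) Let $F:\mathbb R^N\to\mathbb R$ be convex and invariant under permutations and sign changes. Then $F\circ\sigma$ is convex on $\mathbb R^{m\times k}$. If $F$ is differentiable, so is $F\circ\sigma$, and its gradient at an SVD $U\operatorname{diag}(b)W^T$ is $U\operatorname{diag}(\nabla F(b))W^T$.

### A.1 The two terms of the regularizer

*Proof of Lemma 1.* The function $g-\frac14\|x\|^2$ is concave and even in each variable. It is therefore continuous and non-increasing in each $|x_i|$, so $\phi$ is $\frac14$-Lipschitz in each variable. The objective in (5) then increases strictly with $c_i$ for $c_i<b_i$ and decreases strictly for $c_i>\frac54b_i$. Hence the maximum is attained, every maximizer has the form $qb$ with $q\in[1,\frac54]^N$, and $\alpha$ is continuous. Taking $c=b$ shows that $\alpha\ge\phi(0)$.

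*Upper curvature bound.* Consider $\psi(b,c)=\phi(bc)=g(\sqrt{bc})$ on the convex set $\mathcal C=\{0<b\le c\le2b\}$. Fix $(b,c)\in\mathcal C$ and let $x=\sqrt{bc}$. By admissibility there is a vector $p$ with
$$g(x')\le g(x)+\langle p,x'-x\rangle+\tfrac14\|x'-x\|^2\quad\text{for all }x',$$
and $p\ge0$ because $\phi$ is non-decreasing. Insert $x'=\sqrt{b'c'}$ with $(b',c')\in\mathcal C$. The term $\langle p,\sqrt{b'c'}\rangle$ is concave, so it is bounded above by its linearization at $(b,c)$. The map $(b,c)\mapsto\sqrt{bc}$ is $1$-Lipschitz on $\mathcal C$, since the gradient of its $i$th entry has squared norm $\frac14(c_i/b_i+b_i/c_i)<1$.

Thus $\psi-\frac14\|b\|^2-\frac14\|c\|^2$ has a touching affine majorant at every point of $\mathcal C$, and is concave there. So is
$$\psi-\tfrac12\|b-c\|^2-\tfrac34\|b\|^2=\big(\psi-\tfrac14\|b\|^2-\tfrac14\|c\|^2\big)-\|b-\tfrac12c\|^2.$$
Maximizing over $c$ shows that $\alpha-\frac34\|b\|^2$ is concave on $\{b>0\}$.

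*Lower curvature bound.* Let $b>0$, let $qb$ be a maximizer in (5), and put $t=qb^2$. For all $b'>0$,
$$\alpha(b')\ge\phi(t)-\tfrac12\|b'-t/b'\|^2,$$
with equality at $b'=b$. At that point the right side has gradient $(q^2-1)b$ and Hessian $-\operatorname{diag}(1+3q^2)\succ-6I$. By (F2), $\alpha+3\|b\|^2$ is convex on $\{b>0\}$. By (F1), $\alpha$ has a $6$-Lipschitz gradient there, and the touching minorant gives
$$\nabla\alpha(b)=(q^2-1)b. \tag{12}$$
In particular $\alpha$ is non-decreasing.

*Extension.* The gradient extends to a $6$-Lipschitz map on the closed orthant. By compactness of $[1,\frac54]^N$ and continuity, (12) holds at each boundary point for some maximizer $qb$. The $i$th component of the gradient therefore vanishes where $b_i=0$. Consequently the gradients of $\alpha(|b|)$ on adjacent orthants agree on their common faces, and $\alpha(|b|)$ is $C^1$ on $\mathbb R^N$. Splitting a segment at the coordinate hyperplanes shows that its gradient is $6$-Lipschitz. The statements about $\alpha(\sigma(B))$ follow by applying (F3) to $3\|b\|^2\pm\alpha(|b|)$ and then using (F1). ∎

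*Proof of Lemma 2.* Since $m\le n$, the nuclear norm of $X$ is the maximum of $\langle M,X\rangle$ over $MM^T=I_m$. Hence
$$d(Y)=\tfrac12\min_{MM^T=I_m}\|M^TB-C\|^2,$$
and $\sqrt d$ is $1$-Lipschitz. This gives $d(Y')\le2d(Y)+2\|Y-Y'\|^2$, so $K\le d$. Taking $Y'=Y$ gives $K\ge\frac12d$.

Let
$$h(Y')=\tfrac34\|Y'\|^2+\tfrac12\|B'C'^T\|_*=\max_{\|M\|_{\rm op}\le1}\big\{\tfrac34\|Y'\|^2+\tfrac12\langle M,B'C'^T\rangle\big\}.$$
Each quadratic on the right has Hessian at least $I$, so $h$ is $1$-strongly convex. Its conjugate $h^*$ is then convex with $1$-Lipschitz gradient. Expanding (4) gives $K(Y)=h^*(2Y)-\|Y\|^2$. Thus both functions $\|Y\|^2\pm K$ are convex, and (F1) applies.

The maximizer $Y'$ is unique, $\nabla K=2(Y'-Y)$, and $2Y\in\partial h(Y')$. By the subdifferential formula for a maximum, the last relation means that
$$2Y=\tfrac32Y'+\tfrac12(MC',M^TB')$$
for some maximizing $M$. No convex hull is needed, because the maximizing $M$ form a convex set and the expression is affine in $M$. This gives (8). ∎

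### A.2 Consequences of Theorem 1

*Proof of Lemma 4.* Let $L_0>0$ be a Lipschitz constant of $\phi$. For $x>0$, let $w$ be a supergradient of $\phi(\sqrt s)$ at $s=x^4$. Then
$$g(x')\le g(x)+\sum_iw_i(x_i'^4-x_i^4).$$
Decreasing $x_i$ slightly and using the Lipschitz bound gives $2w_ix_i^2\le L_0$. The majorant therefore has Hessian at most $6L_0I$ at $x$. By (F2) and continuity, $g-4L_0\|x\|^2$ is concave on the closed orthant. It is also non-increasing there, so its composition with $x\mapsto|x|$ is concave on $\mathbb R^N$. This proves the test. It applies to concave $\phi$, because a concave non-decreasing function of $\sqrt s$ is concave in $s$.

The envelopes of [17] are $\phi(t)=G^{**}(t)-\|t\|^2$, where
$$G(t)=\|t\|^2+\min_\pi\sum_i\big(a_{\pi(i)}|t_i|+\beta_{\pi(i)}\mathbf 1_{t_i\ne0}\big).$$
Here $\pi$ ranges over permutations, and $(a_i)$ and $(\beta_i)$ are non-negative and non-decreasing. Direct computation gives
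$$G^*(z)=\max_\pi\sum_i\max\big\{0,\ \tfrac14(|z_i|-a_{\pi(i)})_+^2-\beta_{\pi(i)}\big\}.$$
The function $G^*(\sqrt u)$ is convex in $u\ge0$. Hence
$$\phi(\sqrt s)=\sup_{u\ge0}\Big\{\sum_i(\sqrt{u_is_i}-s_i)-G^*(\sqrt u)\Big\}$$
is a partial supremum of a jointly concave function, and is concave.

Suppose that $G^{**}$ is differentiable at $t>0$, with gradient $z$. Then $z\ge0$ and $t\in\partial G^*(z)$. The formula for $G^*$ gives $\frac12(z_i-a_N)-\sqrt{\beta_N}\le t_i\le\frac12z_i$. Thus $\partial_i\phi=z_i-2t_i$ lies in $[0,a_N+2\sqrt{\beta_N}]$ almost everywhere. As $\phi$ is locally Lipschitz, it is non-decreasing and Lipschitz. All these properties persist if some variables are fixed at zero. ∎

*Proof of Corollary 1.* (a) If $f(t)=O(t)$, then $f$ is Lipschitz by concavity, and Lemma 4 and Theorem 1 apply. Conversely, by Theorem 1(a) the function $f(x^2)-\Lambda x^2$ is concave and even. Its maximum is at $0$, so $f(t)\le\Lambda t$.

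(b) Let $\tilde{\mathcal R}$ be a differentiable parameterization and let $(B,C)$ be tight for $X=0$. This pair is a global minimizer of $\tilde{\mathcal R}$, so the value and the gradient vanish there. Consider the four pairs $(B\pm\epsilon e_1e_1^T,\ C\pm\epsilon e_1e_1^T)$. The alternating sum of their products is $4\epsilon^2e_1e_1^T$, so one of the products has operator norm at least $\epsilon^2$. Evaluating $\tilde{\mathcal R}$ at that pair gives $f(\epsilon^2)=o(\epsilon)$.

Conversely, let $f(t)=o(\sqrt t)$. We may assume that $f>0$ on $(0,\infty)$, since otherwise $f\equiv0$. For $v>0$ put
$$\xi(v)=\inf_{t>0}\frac t{f(t)}\Big(1+\frac v{f(t)}\Big),\qquad\Xi(v)=\int_0^v\xi.$$
The function $\xi$ is concave and non-decreasing, $\xi(v)/v$ is non-increasing, and $\xi(f(t))\le2t/f(t)$. Moreover, $\xi(v)/v\to\infty$ as $v\downarrow0$. Indeed, $t/f(t)^2$ is large for small $t$, while $t/f(t)$ is positive and non-decreasing. Hence $\xi>0$, and $\Xi$ is an increasing bijection of $[0,\infty)$ whose inverse is $C^1$ on $(0,\infty)$.

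The continuous function $f_0=\Xi\circ f$ satisfies, with right derivatives,
$$0\le f_0'=\xi(f)f'\le2,\qquad\frac{f_0'(t)}t=\frac{\xi(f(t))}{f(t)}\cdot\frac{f(t)}t\cdot f'(t).$$
The three factors are non-negative and non-increasing, so $f_0(\sqrt s)$ is concave. Lemma 4 and Theorem 1 with $k=1$ give a parameterization $\psi\ge0$ of $f_0(\sigma_1)$ with $\Lambda$-Lipschitz gradient. Then $\chi=\Xi^{-1}\circ\psi$ parameterizes $f(\sigma_1)$ on $\mathcal M_1$.

Since $\psi\ge0$, we have $\|\nabla\psi\|^2\le2\Lambda\psi$. Also $\Xi(v)\le v\xi(v)$. Where $\chi>0$, it follows that
$$\|\nabla\chi\|^2\le\frac{2\Lambda\,\Xi(\chi)}{\xi(\chi)^2}\le\frac{2\Lambda\chi}{\xi(\chi)},$$
which tends to $0$ with $\chi$. By the mean value theorem, $\chi$ has zero gradient on its zero set and is $C^1$ everywhere.

Finally, $\sum_i\chi(B_i,C_i)\ge\sum_if(\|B_i\|\|C_i\|)\ge\mathcal R(BC^T)$ by (2). Equality is attained by choosing a tight pair for each rank one term of an SVD. ∎

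*Proof of Corollary 2.* Suppose that $\tilde{\mathcal R}$ is proper with locally Lipschitz gradient. Fix a ball $\Omega$ and let $\theta=\sup_\Omega g$, which is finite by monotonicity. Choose a bounded family of tight factorizations of the matrices $\operatorname{diag}(x^2)$, $x\in\Omega$. Let $\chi$ be smooth and compactly supported, with values in $[0,1]$, and equal to $1$ on this family. Then $\chi\tilde{\mathcal R}+(1-\chi)\theta$ is bounded and has Lipschitz gradient. With this function in place of $\tilde{\mathcal R}$, identity (7) remains true for $x\in\Omega$. The rest of the proof of Theorem 1(a) gives the required concavity on $\Omega$.

For the converse, let $\rho(x)=(1+\sum_ix_i^4)^{1/2}$, which satisfies $\nabla^2\rho\preceq6I$. On each compact set $\{j\le\rho\le j+1\}$, the function $g$ has local touching quadratic majorants with uniformly bounded coefficients. Using a partition of unity, choose a smooth $\omega>0$ whose $C^2$ norm on each interval $[j,j+1]$ is so small that

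- $|\omega'(\rho)g|\le1$ everywhere, and
- at each point, $\omega(\rho)g$ has a local touching smooth majorant with Hessian at most $I$ at that point.

Put $g_0=\rho+\omega(\rho)g$. By the first property and the chain rule, $g_0$ is non-decreasing in each $|x_i|$. By the second and (F2), $g_0-4\|x\|^2$ is concave. So $g_0(x)=\phi_0(x^2)$ for an admissible $\phi_0$. With $\hat\rho=(1+\|BC^T\|^2)^{1/2}$, the function $(\tilde{\mathcal R}_{\phi_0}-\hat\rho)/\omega(\hat\rho)$ is a proper parameterization of $\mathcal R$ with locally Lipschitz gradient. ∎

*Proof of Proposition 1.* Here $\phi$ is concave, non-decreasing and Lipschitz, and $\mathcal R\ge\|\cdot\|_*$. Suppose that $\tilde{\mathcal R}$ is a proper $C^2$ parameterization. Fix $X\in\mathcal M_k$ and choose bounded tight pairs $Y_\epsilon=(B_\epsilon,C_\epsilon)$ for $\epsilon^2X$, $0<\epsilon\le1$. Uniformly over $\|H\|=\epsilon$,
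$$2\|B_\epsilon H^T\|_*\le\tilde{\mathcal R}(B_\epsilon,C_\epsilon+H)+\tilde{\mathcal R}(B_\epsilon,C_\epsilon-H)\le2\epsilon^2\mathcal R(X)+O(\epsilon^2).$$
Hence $B_\epsilon=O(\epsilon)$, and in the same way $C_\epsilon=O(\epsilon)$. It follows that $\tilde{\mathcal R}(0)=0$. Since $\tilde{\mathcal R}\ge0$, we have $\tilde{\mathcal R}(Y)=F(Y)+o(\|Y\|^2)$ for a quadratic form $F$.

Scaling the inequality $\tilde{\mathcal R}(Y)\ge\mathcal R(BC^T)$ gives $F(Y)\ge\mathcal R(BC^T)$. A limit point of $Y_\epsilon/\epsilon$ is a factorization of $X$ that attains equality. Thus $\mathcal R(X)=\min_{BC^T=X}F(B,C)$, and $\mathcal R$ is semialgebraic by the Tarski–Seidenberg theorem. However,
$$1+2s-\phi(1,s,0,\dots,0)\sim s^p/p\qquad(s\downarrow0).$$
A positive semialgebraic function of one variable is asymptotic to a multiple of a rational power, so this is a contradiction. ∎

### A.3 Local minima and optimality

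Theorem 2 rests on the following stability property.

**Lemma 5.** *Let $\bar Y$ be second order stationary for $\mathcal D$. There is a constant $\gamma_0$ such that, for every $X\in\mathcal M_k$ close to $\bar X$ and every tight factorization $(B,C)$ of $X$,*
$$\min_{Q^TQ=I_k}\|(BQ,CQ)-\bar Y\|^2\le\gamma_0\|X-\bar X\|.$$

*Proof.* Take $L=\frac14$, scaling $\ell$ together with $\phi$. Put $\hat{\mathcal R}(Y)=\alpha(\sigma(B))+d(Y)$. Then
$$\hat{\mathcal R}(Y)\ge\tilde{\mathcal R}_\phi(Y)\ge\mathcal R(BC^T).$$
Tight pairs satisfy (9). By Lemma 3 they give equality throughout, and they satisfy $\|Y\|^2\le\frac94\|BC^T\|_*$. The pair $\bar Y$ is stationary, so it also satisfies (9) and is tight. If $\bar X=0$, the norm bound proves the lemma.

Otherwise let $\bar X=U\Sigma V^T$, with $\Sigma$ a positive diagonal $r\times r$ matrix. For $r\times r$ matrices $T\succ0$ and $S$, define the pair with $k$ columns
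$$Y(T,S)=\big([UT^{-1/2}\ \ 0],\ [VS^TT^{1/2}\ \ 0]\big),$$
whose product is $USV^T$. By Lemma 3, $\bar B$ has the same range as $U$ and the same kernel as $\bar C$. All our functions are invariant under $(B,C)\mapsto(BQ,CQ)$, so we may assume that $\bar Y=Y(\bar T,\Sigma)$ for some $\bar T\succ0$.

*Step 1: convexity in $T$.* Let $\tau_i$ be the eigenvalues of $T$. Substituting $b_i=\tau_i^{-1/2}$ and $c_i=t_i/b_i$ in (5) gives
$$\hat{\mathcal R}(Y(T,S))=a(T)+\tfrac12\operatorname{tr}(S^TTS)-\|S\|_*, \tag{13}$$
where
$$a(T)=\max_{t\in[0,\infty)^r}\Big\{\phi(t,0)+\sum_it_i-\tfrac12\sum_i\tau_it_i^2\Big\}.$$
The minimum of $\langle T,Q\operatorname{diag}(t^2)Q^T\rangle$ over orthogonal $Q$ equals $\min_\pi\sum_i\tau_it_{\pi(i)}^2$. Since $\phi$ is symmetric, $a$ is thus a maximum, over $t$ and $Q$, of affine functions of $T$. Hence
$$e(T)=\hat{\mathcal R}(Y(T,\Sigma))-\mathcal R(\bar X)$$
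is convex and non-negative, with $e(\bar T)=0$.

*Step 2: growth of $e$.* Use (13), the bound $\|\Sigma+H\|_*\ge\operatorname{tr}(\Sigma+H)$, and Taylor's formula for $\ell$. There is $\gamma>0$ such that, for $T$ near $\bar T$ and small $H$,
$$\mathcal D(Y(T,\Sigma+H))-\mathcal D(\bar Y)\le e(T)+\langle T\Sigma-I+U^T\nabla\ell(\bar X)V,\ H\rangle+\gamma\|H\|^2.$$
The map $Y(\cdot,\cdot)$ is smooth, so the left side is at least $-o(\|T-\bar T\|^2+\|H\|^2)$. Taking $T=\bar T$ shows that the coefficient of $H$ vanishes there. For general $T$, the coefficient is therefore $(T-\bar T)\Sigma$. Choosing $H=-(T-\bar T)\Sigma/(2\gamma)$ gives
$$e(T)\ge\frac{\|(T-\bar T)\Sigma\|^2}{4\gamma}-o(\|T-\bar T\|^2).$$
By convexity, $e$ is non-decreasing along rays from $\bar T$. So there are $\gamma_1,\epsilon>0$ with
$$e(T)\ge\gamma_1\min\{\|T-\bar T\|^2,\epsilon^2\}\qquad\text{for all }T\succ0. \tag{14}$$

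*Step 3: nearby tight pairs.* Let $Y=(B,C)$ be tight for $X$, with $\eta=\|X-\bar X\|$ small. Put $G=U^TB$ and $S=U^TXV=GC^TV$. Then $\|S-\Sigma\|\le\eta$ and $C$ is bounded, so $\sigma_r(G)$ is bounded away from zero. Hence $T=(GG^T)^{-1}$ exists and is bounded. After a rotation of $Y$ we have $G=[T^{-1/2}\ \ 0]$.

If $C_{(r)}$ denotes the first $r$ columns of $C$, then
$$Y(T,S)=\big(UU^TB,\ [VV^TC_{(r)}\ \ 0]\big).$$
This is an orthogonal projection of $Y$. Also $\alpha(\sigma(UU^TB))\le\alpha(\sigma(B))$, since $\alpha$ is non-decreasing. Using (13), we get
$$\begin{aligned}\mathcal R(X)=\hat{\mathcal R}(Y)&\ge\hat{\mathcal R}(Y(T,S))+\tfrac12\|Y-Y(T,S)\|^2+\|S\|_*-\|X\|_*\\&=\mathcal R(\bar X)+e(T)+\tfrac12\|Y-Y(T,S)\|^2+O(\eta).\end{aligned}$$
As $\mathcal R$ is Lipschitz, both $e(T)$ and $\|Y-Y(T,S)\|^2$ are $O(\eta)$. By (14), $\|T-\bar T\|^2=O(\eta)$. Smoothness of $Y(\cdot,\cdot)$ now gives $\|Y-\bar Y\|^2=O(\eta)$. ∎

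*Proof of Theorem 2.* (a) The data term is constant along the curves used to derive (9). A stationary point of $\mathcal D$ therefore satisfies (9), and Lemma 3 applies.

(b) Suppose that $\bar Y$ is tight and $\bar X$ is a local minimizer on $\mathcal M_k$. For $Y$ near $\bar Y$,
$$\mathcal D(Y)\ge\mathcal N(BC^T)\ge\mathcal N(\bar X)=\mathcal D(\bar Y).$$
Conversely, a local minimizer $\bar Y$ is tight and second order stationary. By Lemma 5, each $X\in\mathcal M_k$ near $\bar X$ has a tight factorization $Y$ with
$$\|Y-\bar Y\|^2\le\gamma_0\|X-\bar X\|,\qquad\mathcal N(X)-\mathcal N(\bar X)=\mathcal D(Y)-\mathcal D(\bar Y). \tag{15}$$
So $\bar X$ is a local minimizer. Lemma 5 with $X=\bar X$ gives uniqueness up to rotation.

(c) The relations (15) hold at every second order stationary point, and they turn $o(\|Y-\bar Y\|^2)$ into $o(\|X-\bar X\|)$. ∎

*Proof of Theorem 3.* Let $\bar X=U\Sigma V^T$ be a compact SVD, and set
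$$\Delta_\perp=(I-UU^T)\Delta(I-VV^T),\qquad M=-\tfrac12\big(\nabla\ell(\bar X)+Uf_\mu'(\Sigma)V^T\big).$$
The function $\mathcal R+\|\cdot\|^2$ is convex. Its subgradients at $\bar X$ are the matrices $2\bar X+Uf_\mu'(\Sigma)V^T+E$ with $E=E_\perp$ and $\|E\|_{\rm op}\le2\sqrt\mu$; see [12] and [18, Lemma 1]. The directional derivatives of $\mathcal N$ are therefore
$$\mathcal N'(\bar X;\Delta)=2\sqrt\mu\,\|\Delta_\perp\|_*-2\langle M,\Delta\rangle. \tag{16}$$

If $\operatorname{rank}\Delta_\perp\le1$, there is a curve $\bar X+t\Delta+O(t^2)$ of rank at most $r+1\le k$. Since $\mathcal N$ is locally Lipschitz, Theorem 2(c) shows that (16) is non-negative for such $\Delta$. Taking first $\Delta_\perp=0$ and then $\Delta=\Delta_\perp$ of rank one gives
$$M=M_\perp,\qquad\|M\|_{\rm op}\le\sqrt\mu. \tag{17}$$
Hence (16) is non-negative for all $\Delta$.

Now let $\kappa=1-\delta$. We have
$$Z=U\operatorname{diag}\big(\max(\sigma_i(\bar X),\sqrt\mu)\big)_{i\le r}V^T+M.$$
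By (17) and the assumption on $Z$, the non-zero singular values of $\bar X$ exceed $\sqrt{\mu/\kappa}$, and $\|M\|_{\rm op}<\sqrt{\kappa\mu}$. In particular $\mathcal R(\bar X)=r\mu$ and $\nabla\ell(\bar X)=-2M$. With $\hat Z=\bar X+M/\kappa$, the lower bound on $\mathcal A$ gives, for $X\in\mathcal M_s$,
$$\ell(X)\ge\ell(\bar X)+\kappa\|X-\hat Z\|^2-\|M\|^2/\kappa.$$

For $t,z\ge0$ we have $f_\mu(t)+\kappa(t-z)^2\ge\min(\mu,\kappa z^2)$. Indeed, the left side is concave in $t$ on $[0,\sqrt\mu]$ and is at least $\mu$ for $t\ge\sqrt\mu$. By von Neumann's trace inequality,
$$\mathcal R(X)+\kappa\|X-\hat Z\|^2\ge\sum_{i=1}^m\min\big(\mu,\kappa\sigma_i(\hat Z)^2\big)=r\mu+\|M\|^2/\kappa.$$
Adding the last two displayed inequalities gives $\mathcal N(X)\ge\mathcal N(\bar X)$. The statement about $\mu\operatorname{rank}X+\ell(X)$ follows because $\mu\operatorname{rank}X\ge\mathcal R(X)$, with equality at $\bar X$. ∎

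*Remark.* Theorem 3 also holds with the last sum in (2) as regularizer, at a local minimizer of the form $([U\Sigma^{1/2}\ \ 0],[V\Sigma^{1/2}\ \ 0])$ with at least one zero column. The vanishing gradient gives $MV=0$ and $M^TU=0$. Replacing a zero column pair by $(\epsilon u,\epsilon v)$, with unit vectors $u\perp U$ and $v\perp V$, changes the objective by $2\epsilon^2(\sqrt\mu-u^TMv)+O(\epsilon^4)$. This gives (17), and the rest of the proof is unchanged.
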